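# A Parity Threshold for Branch-and-Bound on Random Recoverable Robust Single Machine Scheduling Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recoverable robust single machine scheduling under interval uncertainty asks for two schedules of $n$ jobs that differ in at most $k$ positions and have minimum total flow time. Bold and Goerigk observed that their integer program for this problem is much harder to solve for small odd $k$ than for even $k$. We ask whether the parity of $k$ can still matter when $k$ is a constant fraction of $n$.

For independent uniform processing times and $k/n\to\beta\in(0,1)$, we show that the answer changes at a sharp threshold $\beta^*\in(0.23,0.29)$. If $k$ is odd and $\beta<\beta^*$, then with high probability the smallest branch-and-bound tree that uses variable branching has size $\exp(n^{1/2+o(1)})$. If $k$ is even and $\beta<\beta^*$, or if $\beta>\beta^*$, then with high probability it has quasi-polynomial size.

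## 1 Introduction

We study a two-stage version of the problem $1||\sum C_j$. Each job $j\in N=\{1,\dots,n\}$ has a first-stage processing time $p_j$ and a worst-case second-stage processing time $q_j$. One schedule is chosen for each stage, and the two must agree in at least $\Delta$ positions. We call $k=n-\Delta$ the *recovery budget*. With positions numbered from the end of the schedule, the formulation of Bold and Goerigk (2021) is

$$
\begin{aligned}
\min\ &\sum_{i,j\in N} i\,(p_jx_{ij}+q_jy_{ij})\\
\text{s.t. }& z_{ij}\le x_{ij},\quad z_{ij}\le y_{ij}\qquad \forall i,j\in N\\
&\sum_{i,j\in N}z_{ij}\ge n-k\\
&x,y\in\mathcal X,\quad z\in\{0,1\}^{n\times n},
\end{aligned}\tag{RecSMSP}
$$

where $\mathcal X$ is the set of binary matrices whose rows and columns sum to 1. We write $OPT$ for its optimal value and $LP$ for that of its linear relaxation.

Bold and Goerigk tested this model on random instances with 100 jobs. Every instance with even $k$ was solved within the time limit. For $k=15,13,\dots,1$, the numbers left unsolved out of 100 were $2,3,9,17,43,57,83,100$. They illustrated the effect with a four-job example, in which the relaxation spends a leftover unit of budget on half a swap.

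This suggests an effect confined to small budgets, since with many jobs moving a leftover unit can be spent on lengthening a cycle. We therefore ask: *how large can the budget be before its parity stops mattering?*

A *branch-and-bound tree* is a binary tree in which every inner node fixes one variable to 0 and to 1 in its two children. The relaxation at every leaf must be infeasible or have value at least $OPT$. Let $T$ be the least number of leaves of such a tree. Throughout, all $p_j$ and $q_j$ are independent and uniform on $[0,1]$, and w.h.p. means with probability tending to 1.

**Theorem 1.** *There is a constant $\beta^*\in(0.23,0.29)$ such that the following holds w.h.p. whenever $k/n\to\beta\in(0,1)\setminus\{\beta^*\}$.*

*(a) If $k$ is odd and $\beta<\beta^*$, then $OPT-LP=\Theta(n)$ and*
$$\Omega(\sqrt n/\log n)\le\log T\le O(\sqrt n\log^2 n).$$

*(b) If $k$ is even or $\beta>\beta^*$, then $OPT-LP=O(\log^5n)$ and $\log T=O(\log^{10}n)$.*

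We also treat the budget for which none of the 100-job instances was solved.

**Theorem 2.** *If $k=1$, then w.h.p. $T\ge2^{\Omega(n)}$.*

The lower bounds hold for every variable branching rule. The upper bounds assert that a small tree exists, not that a particular solver finds it.

Previous theory for (RecSMSP) concerns the worst case. Bold and Goerigk (2021) give a 2-approximation, and a sorting rule for the case in which the jobs that keep their positions are prescribed. Fischer et al. (2020) show that the more general recoverable assignment problem is W[1]-hard. They solve it by nested swaps when one cost matrix is Monge and the other is anti-Monge.

For branch-and-bound, the classical parity obstruction is due to Jeroslow (1974), and our lower bound in Theorem 1 finds a copy of his example inside a random instance. Chvátal (1980) gives hard knapsack instances. Dey and Shah (2021) give hard lot-sizing instances, using a midpoint argument of the kind we use for Theorem 2. On the positive side, Dey et al. (2021) and Borst et al. (2020) obtain polynomial trees for random binary programs with a fixed number of constraints. We borrow from them the idea of counting variables with small reduced cost. Since our model has $\Theta(n^2)$ constraints and only $2n$ random parameters, we obtain that count from an isolation argument in the style of Beier and Vöcking (2006). We are not aware of an earlier probabilistic analysis of (RecSMSP).

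Section 2 derives a cost identity and proves Theorem 2. Section 3 obtains $\beta^*$ from a limiting problem, and Section 4 transfers the structure of that problem to random instances. Section 5 proves Theorem 1, and Section 6 concludes.

## 2 Problem properties

Put $s_j=1-\sum_iz_{ij}$ and $s(J)=\sum_{j\in J}s_j$, so that the budget constraint reads $s(N)\le k$.

We first recall the sorting rule of Bold and Goerigk. Call the jobs of a set $S\subseteq N$ *free* and the others *shared*. Let $V_i\in[0,1]^2$ consist of the $i$-th smallest $p$-value and the $i$-th smallest $q$-value in $S$. List the coordinate sums of the $V_i$, together with the values $p_j+q_j$ of the shared jobs, as $e_1\ge\dots\ge e_n$. The *sorted solution* places the pair or shared job belonging to $e_l$ in position $l$. It has $s=\mathbf 1_S$ and cost $F(S)=\sum_l le_l$.

A *path for $S$* is a coordinatewise non-decreasing curve $\Gamma$ from $(0,0)$ to $(1,1)$ through all the $V_i$. Write $\Gamma(t)$ for its point with coordinate sum $t$. The *sequence* of the path is $W=(X_l,Y_l)_{l\in N}$, where $(X_l,Y_l)=\Gamma(e_l)$.

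For any vector $X\in\mathbb R^n$, define
$$D_X(i,v)=\sum_{l\le i}(v-X_l)^++\sum_{l>i}(X_l-v)^+=iv+\sum_{l>i}X_l-\sum_l\min(v,X_l).$$
For any $W=(X_l,Y_l)_l$, with $e=X+Y$, define
$$
\begin{aligned}
g_W(p,q)&=\sum_l\big[\min(p+q,e_l)-\min(p,X_l)-\min(q,Y_l)\big]\\
&=D_X(i,p)+D_Y(i,q)-D_e(i,p+q)\qquad\forall i\in N.
\end{aligned}\tag{1}
$$
We abbreviate $g_W(p_j,q_j)$ to $g_W(j)$. This function is $n$-Lipschitz in each of $p$ and $q$, and 1-Lipschitz in each $X_l$ and $Y_l$. It measures the benefit of making a job free.

**Lemma 3.** *For every $W$ there is a constant $K_W$ such that each $(x,y,z)$ satisfying the relaxation, except possibly its budget constraint, has cost $K_W-\sum_jg_W(j)s_j+\sum_jE_j$, where*
$$E_j=\sum_i\big[z_{ij}D_e(i,p_j+q_j)+(x_{ij}-z_{ij})D_X(i,p_j)+(y_{ij}-z_{ij})D_Y(i,q_j)\big]\ge0.$$
*If $W$ is the sequence of a path for $S$, then*
$$\text{cost}=F(S)-\sum_jg_W(j)\big(s_j-\mathbf 1_S(j)\big)+\sum_jE_j.\tag{2}$$

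*Proof.* The cost is $\sum_{i,j}i[z_{ij}(p_j+q_j)+(x_{ij}-z_{ij})p_j+(y_{ij}-z_{ij})q_j]$. Substitute $iv=D_X(i,v)+\sum_l\min(v,X_l)-\sum_{l>i}X_l$ and its analogues for $Y$ and $e$.

In position $i$, both $x-z$ and $y-z$ have total $1-\sum_jz_{ij}$. The subtracted terms therefore add up to $\sum_i\sum_{l>i}e_l$. For job $j$, the matrices $z$, $x-z$ and $y-z$ have totals $1-s_j$, $s_j$ and $s_j$. The minima therefore add up to $\sum_l\min(p_j+q_j,e_l)-s_jg_W(j)$. This proves the first claim.

If $W$ comes from a path for $S$, then $X$, $Y$ and $e$ are non-increasing. All $E_j$ then vanish for the sorted solution, which gives (2). ∎

In particular, every solution with $s=\mathbf 1_S$ costs at least $F(S)$. Moreover, if $W$ comes from a path for $S$, then for every set $R$,
$$F(S)\le F(R)+\sum_{j\in R\setminus S}g_W(j)-\sum_{j\in S\setminus R}g_W(j).\tag{3}$$

Before turning to large budgets, we deal with $k=1$.

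*Proof of Theorem 2.* Two permutations cannot differ in exactly one position, so it is optimal to sort both schedules by $p_j+q_j$. Group the jobs with sum in $[0.98,1.02]$ into disjoint consecutive pairs. Call a pair *crossed* if one job has $p_j<0.4$ and the other has $p_j>0.6$. Given the sums, pairs are crossed independently with probability bounded away from 0. So w.h.p. there are $M=\Omega(n)$ crossed pairs.

Reversing any subset of the crossed pairs in both schedules gives $2^M$ solutions with $x=y=z$, each of cost at most $OPT+0.04$. Suppose two of them reach the same leaf. They differ on some pair, and hence in all twelve variables that link its two jobs to its two positions. None of these variables is fixed at the leaf.

Take one of the two solutions. In one stage the pair is in the wrong order. Reversing it in that stage alone, and setting its $z$-variables to 0, saves at least $0.16$ and gives $s(N)=2$. The midpoint of the old and new solutions is feasible for the relaxation at the leaf. It costs at most $OPT+0.04-0.08$, a contradiction. ∎

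## 3 The threshold

We now replace the jobs by the uniform distribution on the unit square. Let $U=\{(p,q):0\le p<q\le1\}$, and write $m=(p+q)/2$ and $w=q-p$.

A *selection* is a measurable function $\pi:U\to[0,1]$, extended by $\pi(q,p)=\pi(p,q)$. Draw a uniform point of the square, and output $p$ with probability $\pi(p,q)$ and $m$ otherwise. Let $\mu_\pi$ be the distribution of the output, and let $H_\pi(v)=\mu_\pi(v,1]$. The density of $\mu_\pi$ is at most 3. Also $\mu_\pi(I)\ge|I|^2$ for every interval $I\subseteq[0,1]$, because points of $I\times I$ give outputs in $I$.

Let $\chi_{pq}=\mathbf 1_{(p,m)}-\mathbf 1_{(m,q)}\in L^2[0,1]$. Then $H_\pi=H_0-\int_U\pi\chi_{pq}\,dp\,dq$. The analogue of (1) is
$$g_\pi(p,q)=\int\big[\min(p+q,2v)-\min(p,v)-\min(q,v)\big]\,d\mu_\pi(v).$$
On $U$ it satisfies
$$g_\pi=\int\Big(\frac w2-|v-m|\Big)^+d\mu_\pi(v)=\langle H_\pi,\chi_{pq}\rangle,\qquad \partial_pg_\pi=-\mu_\pi(p,m),\qquad\partial_qg_\pi=\mu_\pi(m,q).\tag{4}$$
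The limiting problem is
$$\min\Big\{\|H_\pi\|^2:\int_U\pi=\beta/2\Big\}.\tag{Lim}$$

**Lemma 4.** *For $\beta\in(0,1)$, problem (Lim) has a unique solution $\pi$, up to null sets. Write $\mu,H,g$ for its associated objects. Then $\pi=\mathbf 1_{\{g>\lambda\}}$ for a unique $\lambda\in(0,g(0,1))$, and $\mu$ is symmetric about $1/2$. Both $g$ and $\lambda$ depend continuously on $\beta$.*

*Proof.* The feasible functions $H_\pi$ form a convex, weakly compact set, which has a unique element $H$ of least norm. By first-order optimality, an optimal $\pi$ maximises $\int_U\pi g$ among feasible selections. By (4), $g$ is continuous and strictly increasing in $q$ on $U$. Its level sets are therefore null, which determines $\lambda$ and $\pi$.

The reflection $(p,q)\mapsto(1-q,1-p)$ replaces $H(v)$ by $1-H(1-v)$. This function has the same norm, since $\int H=1/2$. Uniqueness gives the symmetry.

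Changing a selection by $t$ in $L^1$ changes $H_\pi$ by at most $t$ pointwise, so the optimal value is continuous in $\beta$. Hence weak limits of minimisers are minimisers, and $H$ is weakly continuous in $\beta$. By (4), $g$ is then continuous in $\beta$ pointwise, and also uniformly because it is Lipschitz. Its quantile $\lambda$ is therefore continuous too. ∎

Define $\alpha\in(0,1)$ by $g(\alpha,1)=\lambda$. In $U\cap\{g>\lambda\}$, the $p$-values fill $[0,\alpha)$ and the $q$-values fill $(1-\alpha,1]$. We call the case $\alpha<1/2$ *separated* and the case $\alpha>1/2$ *connected*. In the separated case the free jobs lie in two opposite corners of the square. Parity will matter because there is a price for taking unequal numbers of jobs from the two corners.

**Lemma 5.** *There is $\beta^*\in(0.23,0.29)$ such that $\alpha<1/2$ for $\beta<\beta^*$ and $\alpha>1/2$ for $\beta>\beta^*$.*

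*Proof.* As $\beta\to0$ we have $g\to g_0$ and $\lambda\to g_0(0,1)$, so $\alpha<1/2$ for small $\beta$. Since $\beta/2\le\alpha^2$, we have $\alpha>1/2$ for $\beta>1/2$. Call $\beta$ *critical* if $\lambda=g(1/2,1)$. By continuity, it suffices to show that there is only one critical value and to locate it.

*Step 1: a lower bound.* Let $\pi'$ be the indicator of a reflection-symmetric set $Z'\subseteq[0,\frac12]\times[\frac12,1]$, and put $\lambda'=g_{\pi'}(1/2,1)$. The optimal selection at a critical value has this form. We claim that $\lambda'\ge11/192$.

By symmetry, $\lambda'=\int\theta\,d\mu_{\pi'}$, where $\theta(v)=\frac12\operatorname{dist}(v,\{0,\frac12,1\})$. Therefore
$$\lambda'=\frac1{16}+\int_{Z'}\big[\theta(p)+\theta(q)-2\theta(m)\big].$$
With $a=\frac12-p$ and $b=q-\frac12$, the integrand is
$$\tfrac12\big[\min(a,\tfrac12-a)+\min(b,\tfrac12-b)-|a-b|\big]\ge-\big(|a-b|-\tfrac14\big)^+.$$
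The right-hand side integrates to $-1/192$ over $[0,\frac12]^2$, which proves the claim.

*Step 2: growth.* Suppose also that $g_{\pi'}\ge\lambda'$ on $Z'$. For each $m$ occurring in $Z'$, let $w_0(m)$ be the infimum of the corresponding values of $w$. Put $\omega=\int w_0(m)\,dm$. Then $\omega\le\int_{1/4}^{3/4}2\min(m,1-m)\,dm=3/8$.

For fixed $m$, the function $g_{\pi'}$ is convex in $w$ and vanishes at $w=0$. Its slope beyond $w_0$ is thus at least $\lambda'/w_0$. So the part of $Z'$ where $g_{\pi'}\le\lambda'+t$ has area at most $t\omega/\lambda'$. It follows that
$$\int_Q(g_{\pi'}-\lambda')\ge\frac{\lambda'|Q|^2}{2\omega}\ge\frac{11}{144}|Q|^2\qquad\text{for all measurable }Q\subseteq Z'.\tag{5}$$

*Step 3: uniqueness.* Let $\pi=\mathbf 1_Z$ be optimal at a critical value. Let $\pi'$ be as in Step 1, and put $\delta=|Z|-|Z'|$. The function $H-H_{\pi'}$ is odd about $1/2$, so Cauchy–Schwarz on $[\frac12,1]$ gives $|\lambda-\lambda'|\le\frac12\|H-H_{\pi'}\|$. Hence
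$$\int_U(\pi-\pi')(g-\lambda)+\int_U(\pi'-\pi)(g_{\pi'}-\lambda')=-\|H-H_{\pi'}\|^2-\delta(\lambda-\lambda')\le\frac{\delta^2}{16}.\tag{6}$$
The first integrand is non-negative. If $\delta>0$, its integral is at least $11\delta^2/144>\delta^2/16$, by (5) applied to $\pi$. If $\pi'$ is optimal at a smaller critical value, the second integrand is non-negative as well, which is a contradiction.

*Step 4: location.* Take $Z'=\{w>1/2\}$, so that $\beta^*=\frac14+2\delta$. The density of $\mu_{\pi'}$ on $[0,\frac12]$ is $\min(4v,1)+\frac12-v$. For $|t|\le\frac14$, the even function $g_{\pi'}(\frac14+t,\frac34+t)$ therefore has second derivative $\frac12-6|t|$. It equals $\lambda'$ at $t=\frac14$, so it is $\lambda'+\psi(t)$ with $\psi(t)=t^2(\frac14-|t|)\ge0$. Step 2 thus applies, with $\omega=1/4$.

For $m=\frac12+t$ and $w\le\frac12$, convexity gives $g_{\pi'}\le2w(\lambda'+\psi(t))$. Consequently
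$$\int_{Z\setminus Z'}(g_{\pi'}-\lambda')\le\int_{-1/4}^{1/4}\frac{\psi(t)^2}{4\lambda'}\,dt\le\frac{48}{11}\cdot\frac2{105\cdot4^7}<5.1\cdot10^{-6}.$$
If $\delta\ge0$, then (5) and (6) give $(\frac{11}{144}-\frac1{16})\delta^2<5.1\cdot10^{-6}$, so $\delta<0.02$. If $\delta<0$, they give $(\frac{11}{96}-\frac1{16})\delta^2<5.1\cdot10^{-6}$, so $\delta>-0.01$. ∎

## 4 The structure of random instances

Fix $\beta\ne\beta^*$, and let $h=1/\lfloor\sqrt n/\log n\rfloor$. Call an instance *typical* if its processing times are distinct and every convex polygon in the square with at most six sides and area $a$ contains $na\pm O(\sqrt{na\log n}+\log n)$ jobs. For a suitable absolute constant this holds w.h.p., by Chernoff's bound and a union bound over a polynomial-size net of polygons.

We work with typical instances from now on. An empty polygon then has area $O(\log n/n)$. Also, for any $S$, an interval of length $t$ contains $O(nt+\log n)$ of the values $e_l$. Indeed, the shared jobs concerned lie in one strip of width at most $t$, and the jobs supplying the $p$-values of the pairs concerned lie in another.

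Let $\varepsilon>0$ be a sufficiently small constant depending on $\beta$, and let $n$ be large. In bounds that display $\varepsilon$, the implied constants do not depend on $\varepsilon$. Our asymptotic statements hold along every sequence of typical instances, and hence uniformly.

### 4.1 A reference solution

Call job $j$ a *core* job if $g(j)>\lambda+\varepsilon$, an *outer* job if $g(j)<\lambda-\varepsilon$, and *marginal* otherwise. Let $N_{\rm out}$ be the set of outer jobs. Split the remaining jobs into $A$, where $p_j<q_j$, and $B$, where $p_j>q_j$. Since $g\le|w|/2$, these jobs have $|q_j-p_j|\ge\lambda$.

In the separated case, put $\alpha'=\alpha+8\varepsilon/\lambda^2<1/2$. By (4), each job in $A\cup B$ has one processing time below $\alpha'$ and one above $1-\alpha'$, with a margin of at least $4\varepsilon/\lambda^2$.

Fix an integer $k'$ with $k'/n\to\beta$, which is even in the separated case. We use three definitions.

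- A set $S$ is *admissible* if $|S|=k'$ and it contains every core job and no outer job. In the separated case we also require $|S\cap A|=|S\cap B|$.
- A set is *close* if it differs from $S^0=\{j:g(j)>\lambda\}$ in $o(n)$ jobs.
- In the separated case, a path is *standard* if it contains the segment from $(\alpha',\alpha')$ to $(1-\alpha',1-\alpha')$. In the connected case, every path is standard.

Every admissible set has a standard path. A close admissible set is obtained from $S^0$ by adding or removing marginal jobs. Let $R$ be an admissible set that minimises $F$.

**Lemma 6.** *(i) Every admissible $S$ with $F(S)\le F(R)+n$ is close.*

*(ii) Let $W$ come from a standard path for a close set. Then $X_l$ and $Y_l$ equal $e_l/2+O(\varepsilon)$, and $g_W=ng+O(\varepsilon^2n)$ uniformly. The numbers of indices with $X_l>v$, with $Y_l>v$ and with $e_l>2v$ are each $nH(v)+O(\varepsilon n)$.*

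*Proof.* The $p$-values and $q$-values of a close set have the same limiting distribution function $\Phi$. It is continuous, and the distribution has support $[0,\alpha]\cup[1-\alpha,1]$. So the absolute differences between the two coordinates of the $V_i$ sum to $o(n)$, and the empirical distribution of the $e_l/2$ tends to $\mu$. Since $F(S)=\sum_{l\le l'}\min(e_l,e_{l'})$, all close sets have the same value of $F$ up to $o(n^2)$.

(i) Apply the first part of Lemma 3 with $X_l=Y_l=e_l/2$, where $e$ belongs to $S^0$. Then $g_W=ng+o(n)$, and the sorted solution of $S^0$ has $\sum_jE_j=o(n^2)$. Since $|S|=|S^0|+o(n)$, we obtain
$$F(S)-F(S^0)\ge n\sum_{j\in S\triangle S^0}|g(j)-\lambda|-o(n^2).$$
The left-hand side is at most $o(n^2)$, because a close admissible set exists. As $\{g=\lambda\}$ is null, $S$ is close.

(ii) Every point $(X,Y)$ of the path has $\Phi(X)-\Phi(Y)=o(1)$. Hence $X-Y=o(1)$, unless we are in the separated case and both coordinates are within $o(1)$ of $[\alpha,1-\alpha]$. On a standard path, such a point lies on the diagonal or within $o(1)$ of $[\alpha,\alpha']^2$ or $[1-\alpha',1-\alpha]^2$. Thus $|X_l-Y_l|$ is $O(\varepsilon)$ for $O(\varepsilon n)$ indices, and $o(1)$ for the rest. The claims follow from the Lipschitz property of $g_W$ and the bounded density of $\mu$. ∎

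Put $\kappa=\lambda^2/8$, and let $W$ be as in Lemma 6(ii). The right derivative of $g_W$ in $p$ is $\#\{e_l>p+q\}-\#\{X_l>p\}$, and similarly in $q$. By (4), both $-\partial_pg_W$ and $\partial_qg_W$ lie in $[\kappa n,n]$ where $q-p\ge\lambda$. Starting from a job $j\in A$ and moving first horizontally and then vertically, we obtain
$$p<p_j,\ \ q\ge1-\tfrac\kappa2(p_j-p)\quad\Longrightarrow\quad g(p,q)>g(j),\ \ g_W(p,q)\ge g_W(j)+\tfrac\kappa2n(p_j-p).\tag{7}$$
Transposition and reflection give the corresponding statements for the $q$-values in $A$ and for both values in $B$.

We now choose a standard path $\Gamma$ for $R$. In the connected case, it is the polygonal line through $(0,0),V_1,\dots,V_{k'},(1,1)$. In the separated case, we insert the further vertices
$$c_1=V_{k'/2}+(h,h),\quad(\alpha',\alpha'),\quad(1-\alpha',1-\alpha'),\quad c_2=V_{k'/2+1}-(h,h),$$
and call the portion from $c_1$ to $c_2$ the *middle part*. A job in $A\cup B$ is *remote* if one of its coordinates lies strictly between the corresponding coordinates of $c_1$ and $c_2$. In the connected case there is no middle part and no job is remote.

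From now on, $W$ is the sequence of $\Gamma$. The next lemma shows that it barely changes when a few jobs are exchanged.

**Lemma 7.** *There is a deterministic $\eta=\Theta(\log^2n)$ such that every admissible $S$ without remote jobs has a standard path whose sequence $W'$ satisfies $\|W'-W\|_1\le\eta|S\setminus R|$.*

*Proof.* Let $\delta_i$ be the $\ell_1$-lengths of the edges of $\Gamma$ outside the middle part. We first show that
$$\sum_i\delta_i^2=O(\log^2n/n).\tag{8}$$
In the connected case, the core region contains a rectangle $[0,\frac12]\times[1-c,1]$ with constant $c>0$, together with its images under the symmetries. So every $\delta_i$ is $O(\log n/n)$, and (8) follows.

In the separated case, let $j\in R\cap A$ have the largest $p$-value, say $P$. We claim that every job $j'$ satisfying the hypothesis of (7) belongs to $R$. Otherwise $j'$ is a marginal job of $A$, and $j$ is marginal too because $g(j)<g(j')$. Exchanging them gives a close admissible set, which is cheaper than $R$ by (3) and (7).

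Let $u<v$ be consecutive elements of $\{0\}\cup\{p_i:i\in R\cap A\}$. By the claim, there is an empty trapezoid between them of area at least $\kappa(v-u)(P-u)/4$. Hence
$$(v-u)^2=O\Big(\frac{\log n}n\Big)\frac{v-u}{P-u}.$$
The fractions with $P-u\ge1/n$ sum to at most $1+\ln n$. The remaining squared gaps sum to at most $n^{-2}$. The other three lists of coordinates are treated symmetrically, and the edges $V_{k'/2}c_1$ and $c_2V_{k'/2+1}$ contribute $O(h^2)$. This proves (8).

Let $\nu=|S\setminus R|$. Let $\Gamma'$ be the polygonal path for $S$ with the same middle part as $\Gamma$, which exists because $S$ has no remote job. Consider one of the at most two remaining portions, with vertices $u_i$ on $\Gamma$ and $u'_i$ on $\Gamma'$. Exchanging at most $\nu$ values shifts order statistics by at most $\nu$ places. So $u_{i-\nu}\le u'_i\le u_{i+\nu}$ and $u'_{i-\nu}\le u_i\le u'_{i+\nu}$, where indices are truncated at the common endpoints.

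If $\Gamma(t)$ lies on the edge $u_iu_{i+1}$, then $\Gamma'(t)$ therefore lies between $u_{i-2\nu}$ and $u_{i+1+2\nu}$. By (8),
$$\sum_l\|\Gamma'(e_l)-\Gamma(e_l)\|_1\le\sum_iO(n\delta_i+\log n)\sum_{|i'-i|\le2\nu}\delta_{i'}=O(\nu\log^2n).$$
Finally, one exchange changes the sorted lists of free $p$-values, free $q$-values and shared sums by at most 1, 1 and 2 in $\ell_1$. Sorting does not increase $\ell_1$-distances. Hence $\sum_l\|\Gamma'(e'_l)-\Gamma'(e_l)\|_1=\|e'-e\|_1\le4\nu$. ∎

### 4.2 Reduced costs

The separated case has one further degree of freedom, which is the source of the parity effect. Let $\rho=(\frac12-\alpha)/3$ and $I=\{l:|l-n/2|\le\rho^2n/2\}$. On a standard path for a close admissible set, $X_l=Y_l$ is within $\rho$ of $1/2$ for all $l\in I$.

For $|\tau|\le\varepsilon n$, *shifting by $\tau$* means adding $\tau/|I|$ to $X_l$ and subtracting it from $Y_l$, for every $l\in I$. These entries stay in $(\alpha',1-\alpha')$, so the sorted solution still has all $E_j=0$. Thus (2) remains valid after the shift. By (1), the shift raises $g_W$ by exactly $\tau$ on $A$, lowers it by exactly $\tau$ on $B$, and changes it by at most $|\tau|$ elsewhere. In the connected case we make no shifts.

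For a solution of the relaxation, put
$$\sigma=k-s(N),\qquad d_j=|s_j-\mathbf 1_R(j)|,\qquad\Psi=\sigma+s(N_{\rm out})+|s(A)-s(B)|.$$
The last term of $\Psi$ is omitted in the connected case.

**Lemma 8.** *There are a shift $\widehat W$ of $W$ and a number $\Lambda=\lambda n+O(\varepsilon^2n)$ with the following properties. Define $r_j=g_{\widehat W}(j)-\Lambda$ for $j\in R$ and $r_j=\Lambda-g_{\widehat W}(j)$ for $j\notin R$.*

*(i) All jobs have $r_j\ge-\eta$. Core and outer jobs have $r_j\ge\varepsilon n/2$, and remote jobs have $r_j>\sqrt n$.*

*(ii) With $E_j$ taken relative to $\widehat W$, every solution of the relaxation satisfies*
$$\text{cost}=F(R)-\Lambda(k-k')+\Lambda\sigma+\sum_j(r_jd_j+E_j),\tag{9}$$
$$\text{cost}\ge F(R)-\Lambda(k-k')+\sum_{j\in A\cup B}r_jd_j+\frac{\varepsilon n}4\Psi.\tag{10}$$

*(iii) For any prescribed $t=t(n)\in[\eta,\sqrt n]$, w.h.p. at most $t\log n$ jobs have $r_j\le t$.*

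*Proof.* (i) The *classes* are $A$ and $B$ in the separated case, and the single set $A\cup B$ in the connected case. For a class $K$, put $\lambda_K^-=\max_{K\setminus R}g_W$ and $\lambda_K^+=\min_{K\cap R}g_W$. The class has linearly many jobs with $g\in(\lambda-\varepsilon^2,\lambda)$, and linearly many with $g\in(\lambda,\lambda+\varepsilon^2)$. Since $R$ is close, Lemma 6 gives
$$\lambda_K^-\ge\lambda n-O(\varepsilon^2n),\qquad\lambda_K^+\le\lambda n+O(\varepsilon^2n).$$
In particular, the job attaining $\lambda_K^+$ is marginal.

Every remote job $j\in K$ has $g_W(j)\le\lambda_K^--\kappa nh/4$. By symmetry, it suffices to check this for $j\in A$ with $p_j>P+h$, where $P$ is as in the proof of Lemma 7. The rectangle $(P,P+h/2)\times[1-\kappa h/4,1]$ contains a job. By (7), that job lies in $A\setminus R$, and its $g_W$-value is at least $g_W(j)+\kappa nh/4$.

So the job attaining $\lambda_K^-$ is not remote, and Lemma 7 applies to the exchange of the two extremal jobs. By (3) and the optimality of $R$, we get $\lambda_K^+-\lambda_K^-\ge-2\eta$. It follows that $\lambda_K=(\lambda_K^++\lambda_K^-)/2$ equals $\lambda n+O(\varepsilon^2n)$.

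In the connected case, put $\Lambda=\lambda_{A\cup B}$. In the separated case, put $\Lambda=(\lambda_A+\lambda_B)/2$ and shift by $(\lambda_B-\lambda_A)/2$. The two extremal jobs of $K$ then have $r_j=(\lambda_K^+-\lambda_K^-)/2\ge-\eta$, which is the least value in the class. Remote jobs have $r_j\ge\kappa nh/4-\eta>\sqrt n$. Core and outer jobs have $r_j\ge\varepsilon n-O(\varepsilon^2n)$.

(ii) Equation (9) is (2) for $\widehat W$, rearranged. It implies (10) in the connected case. In the separated case, shift by a further $\pm\varepsilon n/4$, with sign opposite to that of $s(A)-s(B)$. Since $|R\cap A|=|R\cap B|$, this raises the linear part of (2) by at least $\frac{\varepsilon n}4(|s(A)-s(B)|-s(N_{\rm out}))$. Dropping the $E_j$ and using (i) gives (10).

(iii) Suppose $r_j\le t$. Then $j$ is marginal and not remote. Exchange it with the extremal job $j'$ of its class for which exactly one of $j,j'$ lies in $R$. By (3) and Lemma 7, this raises $F$ by at most $r_j+r_{j'}+2\eta\le4t$. Hence $|F_{\rm in}-F_{\rm out}|\le4t$, where $F_{\rm in}$ and $F_{\rm out}$ are the minima of $F$ over admissible sets with and without $j$.

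To bound the probability of this event, fix all other jobs and the sum $p_j+q_j$. Let $w=q_j-p_j$ range over the values for which $j$ is a marginal job of $A$. The family of admissible sets and the value $F_{\rm out}$ do not depend on $w$.

Suppose $w_1<w_2$ both give typical instances with $|F_{\rm in}-F_{\rm out}|\le4t$. By Lemma 6, the set attaining $F_{\rm in}(w_1)$ is close. In its sorted solution, the first-stage position of $j$ exceeds the second-stage position by $n\mu(p_j,q_j)+O(\varepsilon n)\ge2\kappa n$. Reusing this solution at $w_2$ gives
$$F_{\rm in}(w_2)\le F_{\rm in}(w_1)-\kappa n(w_2-w_1).$$
Thus $w_2-w_1\le8t/(\kappa n)$. The same argument applies to $B$.

Integrating over the fixed data, the probability that the instance is typical and $r_j\le t$ is $O(t/n)$. Summing over $j$ and applying Markov's inequality proves (iii). ∎

Put $G=\eta^2\log n=O(\log^5n)$. By (i), and (iii) with $t=\eta$, w.h.p. the negative $r_j$ sum to at least $-G$. We assume this below.

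## 5 The size of branch-and-bound trees

We can now prove Theorem 1. We begin with part (b), and then prove the lower and upper bounds of part (a).

### 5.1 Even budgets, and budgets above the threshold

Take $k'=k$. Then $OPT\le F(R)$, and (10) gives $LP\ge F(R)-G$. This is the claimed bound on the gap.

Let $J_1=\{j:r_j\le G\}$ and $J_2=\{j:r_j\le\eta G\log n\}$. These jobs are marginal and not remote. By Lemma 8(iii), w.h.p. $|J_1|\le G\log n$ and $|J_2|=O(\log^9n)$.

For each $j\in J_2$ in turn, branch on $z_{1j},z_{2j},\dots$ until one of them is fixed to 1 or all are fixed to 0. This gives at most $(n+1)^{|J_2|}=\exp(O(\log^{10}n))$ leaves. At each leaf, $s_j\in\{0,1\}$ is determined for all $j\in J_2$.

Suppose a leaf has a relaxed solution of cost less than $F(R)$. By (10),
$$\sum_{j\in A\cup B}r_j^+d_j+\frac{\varepsilon n}4\Psi<G.$$
Hence $\Psi=o(1)$, $\sum_{j\notin J_2}d_j=o(1)$, and $d_j=0$ for $j\in J_2\setminus J_1$.

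Let $S$ agree with $s$ on $J_2$ and with $R$ elsewhere. Then $|S|=k+o(1)$, and in the separated case $|S\cap A|-|S\cap B|=o(1)$. These quantities are integers, so $S$ is admissible. It has no remote job, and $|S\setminus R|\le|J_1|$.

Take the sequence given by Lemma 7, apply the same shift as for $\widehat W$, and call the result $W''$. Then $|g_{W''}-g_{\widehat W}|\le\eta G\log n$. By (2) for $S$,
$$\text{cost}\ge F(S)+\Lambda\sigma+\sum_{j\notin J_2}(r_j-\eta G\log n)\,d_j\ge F(S)\ge F(R).$$
This is a contradiction. Every leaf is therefore infeasible or has value at least $F(R)\ge OPT$, which proves Theorem 1(b). ∎

### 5.2 Odd budgets below the threshold: lower bounds

Let $M=\lfloor\varepsilon/(200h)\rfloor$ and $k'=k-2M-1$. Since $k$ is odd, every integer solution has $\Psi\ge1$. By (10),
$$OPT\ge F(R)-(2M+1)\Lambda+\varepsilon n/5.\tag{11}$$

We construct $2M+1$ modifications of the sorted solution of $R$, called *switches*. They act on disjoint sets of variables. Each makes two more jobs free and changes the cost by at most $-2\Lambda+20nh$.

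*Choosing the jobs.* Divide the square into cells of side $h$, each of which contains a job. Take $2M+1$ columns of cells with $p\in[\alpha/3,2\alpha/3]$. In each column, the top cell contains a core job and the diagonal cell contains an outer job. So the column contains a job $a\notin R$ within $\ell_1$-distance $3h$ of a job of $R\cap A$. The transposed row gives a job $b\notin R$ in the same way. By Lemma 8(i) and the Lipschitz property,
$$g_W(a)+g_W(b)\ge2\Lambda-2\eta-6nh.\tag{12}$$

We have $g(a),g(b)\ge\lambda-2\varepsilon$, whereas $g(\alpha/3,1-\alpha)<g(0,1-\alpha)=\lambda$. So there is $\gamma\in(0,\alpha/3)$, independent of $\varepsilon$, such that
$$p_a,q_b\in I_1=[0,\alpha-\gamma],\qquad q_a,p_b\in I_2=[1-\alpha+\gamma,1].$$
The core region contains a rectangle $I_1\times[1-c,1]$ and its symmetric images. Thus every interval of length $h$ in $I_1\cup I_2$ contains $\Omega(nh)$ $p$-values and $\Omega(nh)$ $q$-values of core jobs. All jobs with $|p_j-q_j|<\lambda$ are outer. Thus every interval of length $h$ in $[\alpha/2,2-\alpha/2]$ contains $\Omega(nh)$ sums of outer jobs.

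*Moving the jobs.* A vacant position can be moved by filling it with the occupant of another position. A *chain* is a succession of such moves in which the relevant value of the vacant position ($e_l$, $X_l$ or $Y_l$) changes monotonically, by at most $2h$ per move. It takes at most one job from each grid interval of length $h$. The switch for $a$ and $b$ uses six chains.

1. Remove $a$ and $b$ from both schedules. Using two chains of outer jobs, move the vacancies to positions $i_1$ and $i_2$ with $e_{i_1}=\alpha+O(h)$ and $e_{i_2}=2-\alpha+O(h)$. These outer jobs move in both schedules and remain shared. By Lemma 6, $X_{i_1},Y_{i_1}\in I_1$ and $X_{i_2},Y_{i_2}\in I_2$.
2. In the first schedule, use a chain of core jobs to move the vacancy from $i_1$ until its $X$-value is within $2h$ of $p_a$, without passing it. Put $a$ there. Do the same from $i_2$ for $p_b$ and $b$.
3. In the second schedule, use $Y$-values in the same way, from $i_1$ for $q_b$ and $b$, and from $i_2$ for $q_a$ and $a$.

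There are $O(1/h)=o(nh)$ chains in total. We can therefore choose their jobs so that no job is used twice in the same schedule, and none of the jobs $a,b$ is used in a chain. In each schedule, a switch permutes its own jobs among their own positions. So the switches affect disjoint variables and can be combined freely.

Placing a value $v$ in a position of value $v'$ contributes to $E_j$ at most $|v-v'|$ times the number of positions whose value lies between $v'$, inclusive, and $v$, exclusive. Along one chain, including its final placement, these intervals are disjoint. Each chain therefore contributes at most $2nh$. By (2) and (12), a switch changes the cost by at most $-2\Lambda+2\eta+18nh\le-2\Lambda+20nh$.

*Counting leaves.* For $\xi\in[0,1]^{2M+1}$, apply switch $t$ to the extent $\xi_t$. Every variable is then constant, or equals $\xi_t$ or $1-\xi_t$ for some $t$. If $\sum_t\xi_t=M+\frac12$, then $s(N)=k$, so the point is feasible for the relaxation. Its cost is at most
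$$F(R)-(2M+1)\Lambda+\varepsilon n/10+o(n).$$
By (11), this is $OPT-\Omega(n)$. Hence $OPT-LP=\Omega(n)$.

We finish with Jeroslow's argument. Each of the $2^{2M+1}$ binary vectors $\xi$ follows the branching decisions to some leaf, whether or not it satisfies the budget. If such a leaf determined at most $M$ coordinates of $\xi$, the others could be chosen to give $\sum_t\xi_t=M+\frac12$. The leaf would then have value below $OPT$. So each leaf receives at most $2^M$ vectors, and
$$T\ge2^{M+1}=\exp\big(\Omega(\sqrt n/\log n)\big).\qquad∎$$

### 5.3 Odd budgets below the threshold: upper bounds

Take $k'=k-1$. By (10), $LP\ge F(R)-\Lambda-G\ge OPT-O(n)$.

We first show that the last unit of budget has some value even in an integer solution. Choose a job $j$ in $[0,\alpha/4]\times[\alpha/2,3\alpha/4]$. It is outer, and $R\cup\{j\}$ is close and has a standard path. By (3) and Lemma 6, there is a constant $\zeta\in(0,\lambda/4)$ such that
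$$OPT\le F(R)-ng(\alpha/4,\alpha/2)+O(\varepsilon^2n)\le F(R)-3\zeta n.\tag{13}$$

For $j\notin R$, let $i_j$ be its position in the sorted solution of $R$. We build a tree by processing the jobs in turn.

- If $j\in R$, branch successively on all $z_{ij}$.
- If $j\notin R$, branch successively on all $x_{ij}$ and $y_{ij}$ with $|i-i_j|>\zeta n$.
- If one of these variables is fixed to 1, call $j$ *exceptional* and branch on all its remaining variables.

We stop at a node if it is infeasible, if $L=\lceil2\sqrt n\log n\rceil$ exceptional jobs have been completed, or if all jobs have been processed. A root-to-leaf path has length at most $3n^2$ and fixes at most $3L+1$ variables to 1. So there are at most $(3n^2+1)^{3L+1}=\exp(O(\sqrt n\log^2n))$ leaves. It remains to check the feasible ones.

Suppose first that a leaf has $L$ exceptional jobs. Each of them either has $d_j=1$, or is shared in a position $i$ with $|i-i_j|>\zeta n$. In the latter case $E_j=D_e(i,e_{i_j})=\Omega(n)$, since an interval of length $t$ contains only $O(nt+\log n)$ of the $e_l$. By Lemma 8(iii), w.h.p. all but $\sqrt n\log n$ exceptional jobs contribute at least $\sqrt n$ to the sum in (9). The leaf therefore has value at least $F(R)-\Lambda-G+n\log n\ge OPT$.

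Suppose instead that all jobs have been processed. Let $Q$ be the set of non-exceptional jobs outside $R$. Every job outside $Q$ has $s_j$ fixed to 0 or 1, and we let $S$ be the set of those with $s_j=1$. If $|S|=k$, then $s=\mathbf 1_S$, and the leaf has value at least $F(S)\ge OPT$.

Otherwise, $\sigma+s(Q)=k-|S|\ge1$. A job $j\in Q$ uses only positions within $\zeta n$ of $i_j$. Both $D_X(i,p_j)$ and $D_Y(i,q_j)$ change by at most 1 when $i$ changes by 1. Applying (1) to $\widehat W$ at $i=i_j$ gives $E_j\ge s_j(g_{\widehat W}(j)-2\zeta n)$. Equivalently, $r_jd_j+E_j\ge(\Lambda-2\zeta n)s_j$. By (9) and (13), the cost is at least
$$F(R)-\Lambda-G+(\Lambda-2\zeta n)\big(\sigma+s(Q)\big)\ge F(R)-G-2\zeta n\ge OPT.$$
This completes the proof of Theorem 1. ∎

## 6 Conclusions

For uniform random processing times, the parity of the recovery budget matters until about a quarter of the jobs are allowed to move. For budgets linear in $n$ and below this threshold, one unit of budget separates a polylogarithmic additive gap from a linear one. It also separates quasi-polynomial trees from trees of size $\exp(n^{1/2+o(1)})$. Above the threshold, with $\beta<1$, both parities admit small trees.

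The unsolved instances reported by Bold and Goerigk all have odd $k$ and $k/n\le0.15$, inside the hard range. This agreement is only qualitative, since their instances are small, have integer data, and were given to a solver that also generates cuts.

Our results do not cover $\beta=\beta^*$, budgets with $2\le k=o(n)$, or budgets with $n-k=o(n)$. The lower bounds concern variable branching only. The term $|s(A)-s(B)|$ in (10) suggests branching on the number of free jobs with $p_j<q_j$, and it would be interesting to know how much of the difficulty this removes.
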